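# On the Memorization Power of ReLU Networks with Faulty Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks can memorize $N$ separated points with $\tilde O(\sqrt N)$ parameters, but only by means of a long sequential computation. We ask whether such networks must be fragile. An adversary who sees the network and the input chooses $k$ neurons and gives them arbitrary real values, and most of the outputs must still equal the label. We prove that with skip connections, $O(kd)+\tilde O\big((\sqrt N+k)^{1+\epsilon}\big)$ parameters suffice in dimension $d$, for every fixed $\epsilon>0$. In fixed dimension, tolerating $\sqrt N$ faults thus leaves the exponent of memorization at $1/2$. Replication raises it to $1$, and without skip connections it is at least $3/4$. Our bound is optimal up to the $\epsilon$ in the exponent, and we show that a superconstant overhead is unavoidable. The known trade-offs with depth and bit complexity are preserved as well.

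## 1 Introduction

A network *memorizes* a dataset if it returns the correct label on every sample. Vardi, Yehudai and Shamir [19] proved that $N$ separated samples can be memorized by a ReLU network with $\tilde O(\sqrt N)$ parameters, matching the VC-dimension lower bound. Their network is a chain of width 12. It fetches a number that holds about $\sqrt N$ labels and peels off its digits one after another. Overwriting one layer of this chain destroys the answer.

Much of this structure is forced. Memorizers of this size need depth $\tilde\Omega(\sqrt N)$ [2], so they cannot afford to repeat every step many times. Yet repetition is the standard protection against faults: running $2k+1$ copies tolerates $k$ faulty neurons at a cost of $\tilde O(k\sqrt N)$ parameters. This suggests the following questions:

> *How many parameters are needed to memorize $N$ samples when an adversary controls $k$ of the neurons? Must a memorizer of nearly optimal size be fragile?*

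We show that, given skip connections, the costs of memory and of fault tolerance essentially add rather than multiply.

**Theorem 1.1 (informal statement).** *Fix $\epsilon>0$ and the input dimension. For any $N$ separated labeled samples there is a ReLU network with skip connections and $\tilde O\big((\sqrt N+k)^{1+\epsilon}\big)$ parameters such that, on every sample, 99% of the outputs equal the label exactly, even if any $k$ neurons are given arbitrary real values.*

For $k=\sqrt N$, the number of parameters is as follows.

| Setting | Parameters |
|---|---|
| No faults [19] | $\tilde\Theta(N^{1/2})$ |
| Replicating the network of [19] | $\tilde O(N)$ |
| No skip connections (Thm. 4.1) | $\tilde\Omega(N^{3/4})$ |
| **Skip connections, upper bound (Thm. 3.1)** | $\tilde O(N^{1/2+\epsilon})$ |
| Skip connections, lower bound (Thm. 4.1) | $\Omega(N^{1/2}\log N/\log\log N)$ |

In our network, the block of neurons that extracts a given digit is not fixed in advance. Each block must publish a certificate for its work. If the certificate is rejected, a later block redoes the work. The main difficulty is that ReLU networks are continuous, so an adversary can leave any test undecided. We arrange the tests so that whenever an undecided test disrupts the computation, progress has already been made.

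### Related work

**Memorization.** Park et al. [15] obtained the first sub-linear bound on the number of parameters, and [19] found the optimal exponent. Yang and Yang [21] refined the trade-off between width and depth. The underlying bit extraction technique goes back to [3]. Robustness to perturbations of the *input* is studied in [5, 11]. In all these works the neurons are reliable.

**Faults in networks and circuits.** Representing a value by a bundle of mostly correct wires is due to von Neumann [14]. For neural networks, Phatak and Koren [16] study replication, and El Mhamdi and Guerraoui [6] bound the propagation of errors from failed neurons. Veit et al. [20] observed empirically that residual networks survive the removal of layers. Gál and Szegedy [9] study Boolean circuits with adversarial faults in each level. The closest technique to ours is Spielman's [17] computation on polynomial encodings, which our Stage II adapts to real values. Protecting each level separately against $k$ faults costs at least $k$ times the depth, and this product is what we need to avoid.

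**Proof checking.** Our certificates are tables of partial evaluations of a polynomial, as in the sum-check protocol [12] and in holographic proofs [1]. Here they certify that a real number has small digits. That continuous devices can be kept undecided is known as metastability [13]. Our graded notion of acceptance is in the spirit of graded broadcast [8].

**Depth under deletions.** Erdős, Graham and Szemerédi [7] constructed sparse graphs that remain deep after many deletions. Valiant [18] proved a limit on this phenomenon, which we use for our lower bound.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\sigma(z)=\max\{0,z\}$ and $\mathrm{clip}(z)=\min\{1,\sigma(z)\}$. Logarithms are in base 2. The *density* of a subset of a finite set is its relative size.

**Neural networks.** A network is a directed acyclic graph with $d$ inputs. A hidden neuron applies $\sigma$ to an affine function of its predecessors. An output neuron computes an affine function. As in [19], the *parameters* are the nonzero weights and biases. The *depth* is the length of a longest path. A network is *layered* if its edges only join consecutive layers, and otherwise it has *skip connections*. Our weights are rational, and the *bit complexity* is the largest length of a numerator or denominator.

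**Input data samples.** We are given $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)\in\mathbb R^d\times[C]$, with $N,C\ge2$. We assume $\|\mathbf x_i\|\le r$ and $\|\mathbf x_i-\mathbf x_j\|\ge\delta$ for $i\ne j$, where $r\ge1\ge\delta>0$. The notation $\tilde O$ hides a constant depending on $\epsilon$ and a fixed power of $\log(NkdCr/\delta)$.

**Faults.** Let $k\ge1$. In a *run with $k$ faults*, at most $k$ hidden or output neurons are assigned arbitrary real values, and all other neurons compute as usual. A network *memorizes the samples despite $k$ faults* if, for every $i$ and every such run on $\mathbf x_i$, more than half of its outputs equal $y_i$.

This model includes deleting $k$ neurons. It also includes changing $k$ weights arbitrarily, since a changed weight is a fault of the neuron that it enters. Several outputs are necessary, since a single one could be overwritten.

## 3 Memorization Despite $k$ Faults

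**Theorem 3.1.** *For every $\epsilon>0$, every $k\ge1$ and all samples as in Sec. 2, there is a network with*
$$O(kd)+\tilde O\big((\sqrt N+k)^{1+\epsilon}\big)$$
*parameters that memorizes the samples despite $k$ faults. It has at least $100k$ outputs, and at least 99% of them are correct in every run with $k$ faults on a sample.*

The constant depending on $\epsilon$ is very large, and we have not tried to reduce it.

**Remark 3.2 (A single output under pruning).** If $C=2$ and faults only set weights or hidden neurons to zero, one linear output suffices. Replace each output $o$ by $\sigma(1-\sigma(2-o))$ and average the results. Each term stays in $[0,1]$ whatever is set to zero, so the average is within $0.02$ of $y_i-1$.

### 3.1 Proof Intuition

The complete proof is in Appendix A. Suppose here that $k\approx\sqrt N$ and that the labels are bits. We hash them into a matrix with about $\sqrt N$ rows and columns. Each row is stored as one number whose digits, in a large base, are the entries of the row.

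**Stage I.** Many small units compute the row and column of the input independently. Few of them can be wrong.

**Stage II.** The row numbers are the coefficients of a multivariate polynomial, and the network stores its values on a grid. Decoding along one axis at a time produces many copies of the required row number, nearly all correct.

**Stage III.** We must now extract $n\approx\sqrt N$ digits sequentially, with about $n$ neurons and almost as many faults. We split the digits into $s$ chunks, where $s$ is a small power of $N$. We then provide $2s$ rounds, each containing a recursively built extractor for $n/s$ digits. The adversary can overwhelm fewer than $s$ of them. Each round starts with many small *verifiers*, which inspect the results of all earlier rounds and assign the first unfinished chunk to the new extractor. Two problems remain.

First, an overwhelmed extractor can report a chunk value with a tiny error, which corrupts all later digits. A verifier is far too small to recompute the value. We therefore require a table of partial evaluations of the chunk's polynomial. Local checks on this table force the reported value to be extremely close to a number with small digits. Such numbers are well separated, so a report that is roughly right must be right to very high precision.

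Second, the adversary can publish a borderline table, which some verifiers accept, others reject, and others accept only in part. The next extractor then receives meaningless inputs, and its own table may again be borderline. We stop this from stalling the network by making the tests slightly more lenient in every round. A table that is borderline now is clearly acceptable in the next round. So in every round that is not overwhelmed, either the verifiers agree and a new chunk is extracted, or they disagree because a new chunk is already available.

Finally, the circuit of Stage II selects the required digit.

## 4 On the Optimal Number of Parameters

The following bounds already hold for two classes and for datasets with $\delta=1$ and $r\le N$.

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ be a set of $N$ points containing $\mathbf 0,\mathbf e_1,\dots,\mathbf e_d$. Suppose that every labeling $X\to\{1,2\}$ is memorized despite $k$ faults by some network with at most $W$ parameters. Then:*

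1. $W>kd$.
2. $N=O\big(W^{2-k/W}\log(NW)\big)$.
3. *If the networks are layered, then $N=O\big(W^2\log(NW)/k\big)$.*

Items 1 and 2 give $W=\tilde\Omega(kd+\sqrt N)$, so Thm. 3.1 is optimal up to the $\epsilon$ in the exponent. Item 3 is a simple observation which shows that Thm. 3.1 needs skip connections.

Item 2 also rules out a bound of $O(\sqrt N+k)$. Indeed, let $k=\lceil\sqrt N\rceil$ and $W=\omega\sqrt N$. Then $N^{1/(2\omega)}=O(\omega^2\log(\omega N))$, and hence $\omega=\Omega(\log N/\log\log N)$. Moreover, tolerating $k=\beta W$ faults for a constant $\beta>0$ requires $W=\tilde\Omega(N^{1/(2-\beta)})$.

We use the standard counting argument of [3, 2], in the following form.

**Lemma 4.2.** *Let $W\ge d$ and $L\ge1$. Fault-free networks with at most $W$ parameters and depth at most $L$ produce, as the majority value of their outputs, at most $2^{O(WL\log(NW))}$ labelings $X\to\{1,2\}$.*

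*Proof.* Neurons with no nonzero incoming weight or bias are identically zero and can be ignored. At most $W$ neurons remain, so there are $(2W)^{O(W)}$ graphs. Fix one, and group its neurons by the length of the longest path ending at them.

Once the activation patterns of the earlier groups on $X$ are fixed, the pre-activations of the next group are at most $NW$ polynomials in the parameters, of degree at most $W+1$. By Warren's bound (see [10]), $P\ge W$ polynomials of degree $t$ in $W$ variables have at most $(O(tP/W))^W$ sign vectors in $\{-,0,+\}^P$. So comparing these pre-activations with $0$, $1$ and $2$ has $(NW)^{O(W)}$ outcomes. There are at most $L+1$ groups, and their outcomes determine the labeling. ∎

*Proof of Thm. 4.1.* (1) Label $\mathbf 0$ by 1 and each $\mathbf e_j$ by 2. Suppose that input $j$ feeds at most $k$ neurons. On $\mathbf e_j$, give these neurons the values that they have on $\mathbf 0$. All outputs then coincide with those on $\mathbf 0$, a contradiction.

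(2) Valiant's lemma [18] states that from an acyclic graph with at most $W$ edges and depth less than $2^\lambda$, one can remove at most $jW/\lambda$ edges so that the depth becomes less than $2^{\lambda-j}$, for any integers $0\le j\le\lambda$. Take $\lambda=\lceil\log(W+1)\rceil$ and $j=\lfloor k\lambda/W\rfloor$. At most $k$ edges are removed, so the resulting network still produces the same labeling. Its depth is at most $8W^{1-k/W}$. Now apply Lemma 4.2.

(3) For a nonconstant labeling, every layer has more than $k$ neurons with a nonzero incoming weight. Otherwise the adversary could make that layer look as it does on a sample with the other label. The depth is thus at most $W/k$, and Lemma 4.2 applies. ∎

## 5 Limiting the Depth and the Bit Complexity

Without faults, depth or bit complexity $\tilde O(B)$ can be achieved with $\tilde O(N/B)$ parameters [19]. Both trade-offs survive, simultaneously, in the presence of faults.

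**Theorem 5.1.** *In the setting of Thm. 3.1, let $1\le B\le\sqrt N$. There is a network with the same guarantees on its outputs that has*
$$O(kd)+\tilde O\big((N/B+k)(N+k)^\epsilon\big)$$
*parameters, and whose depth and bit complexity are $\tilde O\big(B(N+k)^\epsilon\big)$.*

Taking $B=\sqrt N$ and halving $\epsilon$ gives Thm. 3.1. Even without faults, depth $B$ requires $\tilde\Omega(N/B)$ parameters by Lemma 4.2. So does bit complexity $B$, by counting descriptions as in [19, Thm. 6.1]. Together with Thm. 4.1(1), this shows that Thm. 5.1 is optimal up to logarithmic factors and a factor $(N+k)^{O(\epsilon)}$.

## 6 Conclusions

Memorizing with few parameters forces a long sequential computation, but that computation need not be fragile. In fixed dimension, a network with skip connections and $N^{1/2+o(1)}$ parameters can withstand $\sqrt N$ adversarial neurons.

We leave two questions open. The first is the true overhead for $k=\sqrt N$, which lies between $\log N/\log\log N$ and $N^{o(1)}$. The second is whether networks with $N^{1-\Omega(1)}$ parameters can tolerate arbitrary changes to a constant fraction of their weights. Thm. 4.1 shows that the exponent would have to exceed $1/2$.

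## A Proofs from Sec. 3 and Sec. 5

Fix an integer $H>12$, which will depend only on $\epsilon$. Put
$$q=64^H,\qquad s=q^g,\qquad \gamma=s^{-6},\qquad \alpha=s^{-12},$$
where the integer $g$ is sufficiently large in terms of $H$. The letter $c$ denotes absolute constants, **independent of $H$**.

A *unit* is a subnetwork with real inputs and outputs. Each output $x$ is held by two of its neurons as $\sigma(x)-\sigma(-x)$. A unit is *small* if it has at most $s^c$ parameters, and *faulty* if it contains a faulty neuron. The outputs of a faulty unit are arbitrary, but all their readers see the same values. Elementary units and a sampling lemma are collected in Sec. A.5.

For $1\le h\le H$, write $D=gh$ and $n=q^D=s^h$. Let $G_h=[2q]^D$ and $m_h=|G_h|=2^Ds^h$. We repeatedly use
$$2^D\le s^{1/6}.\tag{1}$$
An *$\ell$-line* is a set of $2q$ points of $G_h$ that differ only in coordinate $\ell$. For $b=(b_0,\dots,b_{n-1})\in\mathbb R^n$, define
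$$p_b(X_1,\dots,X_D)=\sum_{i<n}b_iX_1^{i_1}\cdots X_D^{i_D},\qquad\text{where } i=\sum_\ell i_\ell q^{\ell-1},\quad 0\le i_\ell<q.$$

### A.1 Stage I: Computing addresses

**Lemma A.1.** *Let $\lambda$ be the least odd integer above $\log N$, let $16N\le Z\le s^{2H}$, and let $V\ge4k$. There are maps $\psi_1,\dots,\psi_\lambda$ from the samples to $\{0,\dots,Z-1\}$ such that:*

1. *For every $i$, more than half of the maps give $\mathbf x_i$ a value that no other sample has.*
2. *There is a network with $V$ "address units" such that, in every run with $k$ faults on $\mathbf x_i$, all but $k+\alpha V$ of them output the indicator bits of the base-$q$ digits of $\psi_1(\mathbf x_i),\dots,\psi_\lambda(\mathbf x_i)$.*

*The network has $O(kd)+\tilde O(Vs^c)$ parameters, and its depth and bit complexity are $\tilde O(s^c)$.*

*Proof.* As in [15, 19], we first project to a line. Draw $\mathbf u$ uniformly from $\lceil2\sqrt d/\delta\rceil\cdot[N^2]^d$. For $i\ne j$, some coordinate of $\mathbf x_i-\mathbf x_j$ has magnitude at least $\delta/\sqrt d$. Varying that coordinate of $\mathbf u$ moves $\mathbf u^\top(\mathbf x_i-\mathbf x_j)$ in steps of at least 2. So this inner product lies in $(-1,1)$ with probability at most $N^{-2}$. Fix $\mathbf u$ for which this happens for no pair.

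Add an integer bias that makes all projections nonnegative. Then add one of the shifts $j/(2N)$, $0\le j<2N$, so that all fractional parts are at most $1-1/(2N)$. This is possible because each sample excludes at most one shift. The resulting numbers $z_i$ have distinct integer parts of $\tilde O(1)$ bits.

Apply to $\lfloor z_i\rfloor$ independent random maps $v\mapsto((av+a')\bmod p)\bmod Z$. Here $p$ is the least prime exceeding $Z$ and all $z_i$, and $a\ne0$ and $a'$ are uniform residues. Two distinct integers below $p$ collide with probability at most $1/Z$ [4]. So a given sample has a collision under at least half of the maps with probability at most $2^\lambda16^{-\lambda/2}<1/N$. Fix maps for which this happens to no sample.

The network contains $4k$ neurons that each compute $z_i$. Each address unit takes the median of a multiset of these neurons, given by Lemma A.6. At most a quarter of the neurons are faulty, so all but $\alpha V$ multisets have median $z_i$. The unit then extracts the bits of $\lfloor z_i\rfloor$ and evaluates the maps with a Boolean circuit, using Lemma A.5(1,3). ∎

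### A.2 Stage II: Reading from an encoded table

Let $\phi$ be a linear functional on univariate polynomials of degree less than $q$. Given real values at the points of $[2q]$, let $f_T$ denote their interpolating polynomial on a set $T$ of $q$ points. If all but $q/2$ of the values agree with a polynomial $f$ of degree less than $q$, then
$$\max_{\substack{S\subseteq[2q]\\|S|=3q/2}}\ \min_{\substack{T\subseteq S\\|T|=q}}\phi(f_T)=\phi(f).\tag{2}$$
Indeed, some $S$ is free of errors, and every $S$ contains a $T$ that is free of errors. Each $\phi(f_T)$ is linear in the given values. So the left side is computed by a unit whose size depends only on $q$.

A *sweep* takes an array indexed by $G_h$ and performs $D$ passes. In pass $\ell$, a unit at each $a\in G_h$ applies (2) to the previous array on the $\ell$-line through $a$. We use three kinds of sweep, and describe their effect on the input $(p_b(a))_{a\in G_h}$.

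- **Correction:** $\phi(f)=f(a_\ell)$. Every pass reproduces the input.
- **Evaluation at $(M_1,\dots,M_D)$:** $\phi(f)=f(M_\ell)$. Pass $\ell$ produces $p_b(M_1,\dots,M_\ell,a_{\ell+1},\dots,a_D)$.
- **Selection of $i$:** $\phi(f)$ is the coefficient of $X^{i_\ell}$. After the last pass, every entry equals $b_i$.

In a selection sweep, each grid point receives $i$ from its own address unit. Its units compute all $q$ coefficients and choose one by Lemma A.5(2).

**Lemma A.2.** *Suppose that the input of a sweep differs from $(p_b(a))_a$ in $e$ entries, and that at most $\nu$ grid points have a faulty unit or a wrong address.*

1. *The input and the $D$ resulting arrays have at most $2\cdot4^D(e+\nu)$ wrong entries in total.*
2. *In a correction sweep with $e<8^{-D}m_h$, the last array has at most $8^D\nu$ wrong entries.*

*Proof.* Let $F$ be the set of these at most $\nu$ points. Outside $F$, an entry of pass $\ell$ can be wrong only if more than a quarter of its $\ell$-line was wrong. The numbers of wrong entries therefore satisfy $e_\ell\le4e_{\ell-1}+\nu$, which gives item 1.

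For item 2, let $U_0$ be the set of wrong inputs and let $U_0'=\emptyset$. Let $U_\ell$ be the union of the $\ell$-lines that have more than an eighth of their points in $U_{\ell-1}$. Define $U'_\ell$ from $U'_{\ell-1}$ in the same way, and add $F$ to it. By induction, the wrong entries of pass $\ell$ lie in $U_\ell\cup U'_\ell$, and membership in $U_\ell$ does not depend on the first $\ell$ coordinates. So $U_D$ is empty or is the whole grid. Since $|U_D|\le8^De<m_h$, it is empty. Finally, $|U'_D|\le8^D\nu$. ∎

### A.3 Stage III: Certified digit extraction

Choose an integer $\Delta\ge q(2q)^q$, depending only on $q$, such that the inverse Vandermonde matrix of every $q$ points of $[2q]$ has entries in $\Delta^{-1}\mathbb Z$ and absolute row sums at most $\Delta$. Put
$$A=\Delta^{gH},\qquad M=A^4,\qquad \mu=A^{-3},\qquad M_\ell=M^{q^{\ell-1}}.$$
Then $A\ge s$ and $\log M=O_H(\log s)$.

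Call a digit *admissible* if it belongs to $A^{-1}\mathbb Z\cap[-A^2,A^2]$. Two different sequences of admissible digits of the same length satisfy
$$\Big|\sum_{i\ge0}\beta_iM^i-\sum_{i\ge0}\beta'_iM^i\Big|\ge\frac1{2A}.\tag{3}$$
Indeed, if $j$ is the highest position at which they differ, the difference is at least $M^j\big(1/A-2A^2/(M-1)\big)$.

For $b\in\{0,1\}^n$, let $\langle b\rangle=\sum_ib_iM^i$. The *certificate* of $b$ consists of the arrays
$$\Pi^b_\ell(a)=p_b(M_1,\dots,M_\ell,a_{\ell+1},\dots,a_D),\qquad 0\le\ell\le D,\quad a\in G_h.$$
Expanding $p_b$ expresses $\Pi^b_\ell(a)$ with $q^\ell$ base-$M$ digits, all of them integers in $[0,A]$. In particular $\Pi^b_0(a)\in\{0,\dots,A\}$. Also, $\Pi^b_D(a)=\langle b\rangle$.

A *table* $\pi=(\pi_0,\dots,\pi_D)$ is any list of real arrays on $G_h$. For an $\ell$-line, let $f$ be the polynomial of degree less than $q$ that interpolates $\pi_{\ell-1}$ at the first $q$ points of the line. The *discrepancy* of the line is the maximum, over its points $a$, of
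$$|\pi_{\ell-1}(a)-f(a_\ell)|\qquad\text{and}\qquad|\pi_\ell(a)-f(M_\ell)|.$$
Put $\xi=M^{-sn}$ and $\eta=M^{-n}\xi$. For $z\in\mathbb R$, the *defect* $\mathrm{def}(\pi,z,a)$ is the largest of the following quantities:

- the discrepancies of the $D$ lines through $a$, divided by $\eta$;
- the distance from $\pi_0(a)$ to $\{0,\dots,A\}$, divided by $\eta$;
- $|\pi_D(a)-z|/(4\mu)$.

By Lemma A.5, a small unit computes the defect for all real inputs.

We call $\pi$ **$t$-valid for $b$** if the set $\{a:\mathrm{def}(\pi,\langle b\rangle,a)>t\}$ has density at most $t\gamma$. This condition becomes weaker as $t$ grows.

**Lemma A.3.** *Let $b\in\{0,1\}^n$.*

1. *If $\pi$ equals $\Pi^b$ outside a set of grid points of density at most $s^{-7}$, then $\pi$ is 1-valid for $b$.*
2. *If $\pi$ is $3s$-valid for $b$, then each of the inequalities $|\pi_0(a)-\Pi^b_0(a)|\le\xi$ and $|\pi_D(a)-\langle b\rangle|\le\xi$ holds outside a set of density at most $s^{-4}$.*

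*Proof.* (1) The defect at $a$ is zero unless a line through $a$ meets the exceptional set. Such points have density at most $2qDs^{-7}\le\gamma$.

(2) Let $\theta\le3s\gamma$ be the density of points with defect above $3s$. Define $\zeta_0=3s\eta$ and $\zeta_\ell=5\Delta M_\ell^{q-1}\zeta_{\ell-1}$. Then
$$\zeta_D=3s(5\Delta)^DM^{n-1}\eta\le\xi<\frac1{4A}.$$
We first go up through the arrays to show that most entries have small digits. We then go down to show that these digits are the right ones.

*Going up.* Call $a$ *$\ell$-tame* if $\pi_\ell(a)$ is within $\zeta_\ell$ of a number $\sum_{i<q^\ell}\beta_iM^i$ with $\beta_i\in\Delta^{-\ell}\mathbb Z$ and $|\beta_i|\le A\Delta^\ell$. Such digits are admissible. Call an $\ell$-line *sound* if its discrepancy is at most $\zeta_0$ and at least $q$ of its points are $(\ell-1)$-tame.

Consider a sound line and its polynomial $f$. At $q$ tame points, $f$ is within $2\zeta_{\ell-1}$ of the numbers that witness tameness. Let $\tilde f$ interpolate these numbers. Applying the inverse Vandermonde matrix digit by digit expresses each coefficient of $\tilde f$ with $q^{\ell-1}$ digits in $\Delta^{-\ell}\mathbb Z$, of magnitude at most $A\Delta^\ell$. Concatenating these digit strings gives an expansion of $\tilde f(M_\ell)$.

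The coefficients of $f-\tilde f$ have magnitude at most $2\Delta\zeta_{\ell-1}$. Since $a_\ell\le M_\ell$ and $\sum_{j<q}M_\ell^j\le2M_\ell^{q-1}$, every point $a$ of the line satisfies
$$|\pi_\ell(a)-\tilde f(M_\ell)|\le\zeta_\ell,\qquad|\pi_{\ell-1}(a)-\tilde f(a_\ell)|\le\zeta_\ell.\tag{4}$$
In particular, all points of a sound $\ell$-line are $\ell$-tame.

Let $u_\ell$ be the fraction of $\ell$-lines that are not sound, and let $u_0\le\theta$ be the density of points that are not 0-tame. A line with discrepancy above $\zeta_0$ consists entirely of points with defect above $3s$. On any other unsound $\ell$-line, more than half of the points are not $(\ell-1)$-tame. Therefore $u_\ell\le\theta+2u_{\ell-1}$, and $u_\ell\le(2^{\ell+1}-1)\theta$.

*Going down.* Call $a$ *$\ell$-close* if $|\pi_\ell(a)-\Pi^b_\ell(a)|\le1/(4A)$. Call an $\ell$-line *good* if it is sound and contains an $\ell$-close point. On a good line, put
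$$f^*(X)=p_b(M_1,\dots,M_{\ell-1},X,a_{\ell+1},\dots,a_D).$$
By (4), $|\tilde f(M_\ell)-f^*(M_\ell)|<1/(2A)$. Both numbers have admissible expansions obtained by concatenating those of the coefficients. So (3) gives $\tilde f=f^*$. By (4) again, on the whole line $\pi_\ell$ is within $\xi$ of $\Pi^b_\ell$, and $\pi_{\ell-1}$ is within $\xi$ of $\Pi^b_{\ell-1}$. In particular, all its points are $(\ell-1)$-close.

Let $v_\ell$ be the fraction of $\ell$-lines that are not good. Points with defect at most $3s$ are $D$-close, since $12s\mu\le1/(4A)$. Thus $v_D\le u_D+\theta$, and $v_\ell\le u_\ell+v_{\ell+1}$ for $\ell<D$. Using (1), we get $v_\ell\le2^{D+2}\theta\le s^{-4}$ for all $\ell$. The cases $\ell=1$ and $\ell=D$ prove the lemma. ∎

We can now build the extractor. Put
$$\kappa_h=2^{-h}s^{h-8},\qquad \mu_h=4(H+1-h)/M\le\mu.$$

**Lemma A.4.** *For each $1\le h\le H$ there is a network $E_h$ with $2m_h$ input wires that outputs a table on $G_h$ and has the following property. Let $b\in\{0,1\}^{s^h}$, and call a wire faulty if its value is not within $\mu_h$ of $\langle b\rangle$. If at most $\kappa_h$ wires and neurons in total are faulty, then the output equals $\Pi^b$ outside a set of grid points of density at most $s^{-7}$. The number of parameters and the bit complexity of $E_h$ are at most $s^cm_h$.*

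*Proof.* For $h=1$ we have $\kappa_1<1$, so there are no faults. If $z$ is the value of the first wire, then $z/M^{s-1}$ is within $1/4$ of $b_{s-1}$. Round it, subtract $b_{s-1}M^{s-1}$ from $z$, and continue with the next digit. The certificate is a linear function of $b$. This is a small unit.

Now suppose that $E_h$ is given. The symbols $n,D,\xi$ refer to level $h$. Split $b\in\{0,1\}^{sn}$ into chunks $b^1,\dots,b^s\in\{0,1\}^n$, starting with the most significant one, so that
$$\langle b\rangle=\sum_{i=1}^s\langle b^i\rangle M^{(s-i)n}.$$

**Architecture.** The network $E_{h+1}$ has rounds $t=1,\dots,2s+1$. Each round $t\le2s$ consists of $2m_h$ verifiers, whose outputs are the input wires of a new copy of $E_h$. Let $\pi^t$ be the table that this copy outputs. Round $2s+1$ has one verifier for each point of $G_{h+1}$, followed by two sweeps.

Every verifier has its own input wire of $E_{h+1}$. There are enough wires, since $4sm_h\le m_{h+1}$. Every verifier also has a multiset $S$ of points of $G_h$, and the multisets of each round are given by Lemma A.6.

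A verifier of round $t$ sets $z$ to $M^{-(s-1)n}$ times the value of its wire, and then performs $s$ steps. In each step it computes, for every $u<t$,
$$\rho_u=\frac1{|S|}\sum_{a\in S}\mathrm{clip}\Big(2\big(\mathrm{def}(\pi^u,z,a)-t-\tfrac14\big)\Big),$$
$$\tau_u=\mathrm{clip}\Big(2\big(t+\tfrac34-\rho_u/\gamma\big)\Big),\qquad Q_u=\operatorname*{median}_{a\in S}\pi^u_D(a).$$
Let $\tau=\max_u\tau_u$, with $\tau=0$ when $t=1$. Let $Q=\mathrm{sel}\big((\tau_u,Q_u)_{u<t}\big)$, as in Lemma A.5(5) with $K=M^n$. If $\tau=1$, the verifier replaces $z$ by $M^n(z-Q)$. If $\tau=0$, it leaves $z$ unchanged. This choice is implemented by Lemma A.5(2) with the same $K$, and we never rely on its behavior for $0<\tau<1$. In rounds $t\le2s$, the verifier outputs its final $z$. Each verifier is a small unit.

**One step of a verifier.** Fix a run with at most $\kappa_{h+1}$ faults. This fixes all the tables $\pi^u$. For each $u<t$ and $i\le s$, consider the three subsets of $G_h$ defined by
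$$\mathrm{def}(\pi^u,\langle b^i\rangle,a)>t,\qquad \mathrm{def}(\pi^u,\langle b^i\rangle,a)>t+1,\qquad|\pi^u_D(a)-\langle b^i\rangle|>\xi.$$
A verifier of round $t$ is *lucky* if its multiset estimates the densities of all these sets within $\alpha$. There are at most $6s^2$ sets. Since Lemma A.6 holds for every set, at most a fraction $6s^2\alpha$ of the verifiers of a round are unlucky. Call a verifier *reliable* if it is lucky and neither it nor its wire is faulty.

Suppose that a reliable verifier begins a step with $|z-\langle b^i\rangle|\le\mu$. Replacing $\langle b^i\rangle$ by $z$ changes each defect by at most $1/4$. So the summand in $\rho_u$ is 0 outside the first set and 1 on the second set. Since $\alpha\le\gamma/4$, we obtain
$$\pi^u\text{ is }t\text{-valid for }b^i\ \Longrightarrow\ \tau_u=1,\qquad\quad \tau_u>0\ \Longrightarrow\ \pi^u\text{ is }(t+1)\text{-valid for }b^i.\tag{5}$$
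If $\tau_u>0$, then Lemma A.3(2) applies, because $t+1\le3s$. The third set then has density at most $s^{-4}$, so $|Q_u-\langle b^i\rangle|\le\xi$. With Lemma A.5(5), this gives:

- **(a)** If some earlier table is $t$-valid for $b^i$, then $\tau=1$ and $|Q-\langle b^i\rangle|\le\xi$.
- **(b)** If no earlier table is $(t+1)$-valid for $b^i$, then $\tau=0$.

Let $i\le s$, and suppose that the first $i-1$ steps were of type (a), for $b^1,\dots,b^{i-1}$ respectively. Then $z-\langle b^i\rangle$ is a sum of three terms. The later chunks contribute at most $\sum_{j\ge1}M^{-j}\le2/M$. The error of the wire contributes at most $\mu_{h+1}$. The errors of the values $Q$ contribute at most $\xi\sum_{j=1}^{s-1}M^{jn}\le2/M$. Hence
$$|z-\langle b^i\rangle|\le\mu_{h+1}+4/M=\mu_h.\tag{6}$$
In particular $|z|\le K$, and the analysis above applies to step $i$.

**Progress.** Let $P_t$ be the largest $P\le s$ such that each of $b^1,\dots,b^P$ has a $t$-valid table among $\pi^1,\dots,\pi^{t-1}$. Define $P_t'$ in the same way, with the same tables but with $(t+1)$-validity. Then
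$$P_t\le P_t'\le P_{t+1}.$$
Call a round $t\le2s$ *light* if its wires, its verifiers and its copy of $E_h$ contain at most $\kappa_h/2$ faults in total. Since $\kappa_{h+1}=s\kappa_h/2$, at least $s$ rounds are light.

We claim that $P_{t+1}>P_t$ for every light round with $P_t<s$. This is immediate if $P_t'>P_t$. Otherwise, put $P=P_t=P_t'$. Every reliable verifier makes $P$ steps of type (a), and all its remaining steps are of type (b) for $b^{P+1}$. By (6), its output is within $\mu_h$ of $\langle b^{P+1}\rangle$. The number of unlucky verifiers is at most $12s^2\alpha m_h\le\kappa_h/2$. So the copy of $E_h$ has at most $\kappa_h$ faulty wires and neurons with respect to $b^{P+1}$. By induction and Lemma A.3(1), $\pi^t$ is 1-valid for $b^{P+1}$. This proves the claim.

It follows that $P_{2s+1}=s$.

**The last round.** Let $t=2s+1$, and write the points of $G_{h+1}$ as $(a,a')\in G_h\times[2q]^g$. All $s$ steps of a reliable verifier are now of type (a). In step $i$, the verifier at $(a,a')$ additionally computes $\mathrm{sel}\big((\tau_u,\pi_0^u(a))_{u<t}\big)$ and rounds it by Lemma A.5(3).

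By (5), the result is $p_{b^i}(a)$, unless $a$ lies in the exceptional set of Lemma A.3(2) for some pair $(u,i)$ such that $\pi^u$ is $(t+1)$-valid for $b^i$. There are at most $2s^2$ such pairs. From these results the verifier computes and outputs
$$p_b(a,a')=\sum_{i=1}^sp_{b^i}(a)\,\chi_i(a'),$$
where $\chi_i$ is the monomial whose exponents are the base-$q$ digits of $s-i$. The numbers $\chi_i(a')$ are fixed weights. The wrong outputs have density at most
$$2s^2\cdot s^{-4}+6s^2\alpha+\kappa_{h+1}/m_{h+1}<1/s.$$

Let $D'=g(h+1)$. By (1), $1/s<8^{-D'}$. Apply a correction sweep, and then an evaluation sweep at $(M_1,\dots,M_{D'})$. The output table consists of the corrected array and the $D'$ arrays of the evaluation sweep. By Lemma A.2, its number of wrong entries is at most
$$2\cdot4^{D'}(8^{D'}+1)\kappa_{h+1}\le s\kappa_{h+1}\le s^{-7}m_{h+1}.$$

**Size.** The numbers of parameters satisfy $W_1\le s^c$ and $W_{h+1}\le2sW_h+s^cm_{h+1}$, with one absolute constant $c$ for all levels. Since $m_{h+1}\ge4sm_h$, induction gives $W_h\le2s^cm_h$. The weights introduced in $E_{h+1}$ have $O(sn\log M)$ bits. ∎

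### A.4 Proof of Thm. 5.1 and Thm. 3.1

Let $\lambda$ be as in Lemma A.1. Take $s$ to be the least power of $q$ that is sufficiently large in terms of $H$ and satisfies
$$s^{H-12}\ge16N+k,\qquad s\ge\lambda\lceil\log C\rceil.$$
Let $h$ be the least positive integer with $s^h\ge B$. Let $h'$ be the least integer with $s^{h'-12}\ge16N/B+k$. Then $h<h'\le H$, and $m:=m_{h'}$ satisfies
$$k\le\alpha m,\qquad m\le s^{14}(16N/B+k).$$

Apply Lemma A.1 with $Z=s^{h+h'}$ and $V=3m/2$. At most $3\alpha m$ address units are wrong. Regard an address as a cell of a matrix with $s^{h'}$ rows and $s^h$ columns. For each map $\psi_l$ and each of the $\lceil\log C\rceil$ bit positions, form a binary matrix of this shape. A cell that is the address of exactly one sample $\mathbf x_i$ holds the corresponding bit of $y_i-1$, and all other cells hold 0. There are at most $s$ matrices. For each of them we build the following network.

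*Fetching the row.* Let $w$ be the vector of the numbers $\langle b\rangle$, where $b$ runs over the rows. For each $a\in G_{h'}$, store $p_w(a)$ as the bias of one neuron. Apply a selection sweep for the row index, using $m$ of the address units. By Lemma A.2(1) and (1), all but $10s^{1/3}\alpha m$ of its $m$ outputs equal $\langle b\rangle$ for the required row $b$.

*Reading the entry.* Divide these outputs among the wires of $J=m/(2m_h)$ copies of $E_h$. To the array $\pi_0$ of each copy, apply a selection sweep for the column index. These sweeps use the other $m/2$ address units, and have $m/2$ output positions in total.

Charge to each copy its faulty wires, the faulty neurons in it and in its sweep, and the wrong addresses of its sweep. The total charge is at most $s\alpha m$. So the fraction of copies with charge above $\kappa_h$ is at most
$$\frac{s\alpha m}{\kappa_hJ}=\frac{2s^{-11}m_h}{\kappa_h}\le s^{-2}.$$
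For every other copy, Lemmas A.4 and A.2(1) bound the fraction of wrong outputs by $2s^{1/3}(s^{-7}+s^{-8})\le s^{-2}$. Thus all but a fraction $2s^{-2}$ of the positions hold the required entry of the matrix.

*The outputs.* At each of the $m/2$ positions, one more unit reads the results for all the matrices. For each bit position it takes the median over the $\lambda$ maps, and it assembles these bits into a label. By Lemma A.1(1), the label is correct if the unit is not faulty and all its inputs are correct. The fraction of wrong outputs is therefore at most $s\cdot2s^{-2}+2\alpha\le0.01$. Also, $m/2\ge100k$.

The whole network has
$$O(kd)+\tilde O(s^cm)=O(kd)+\tilde O\big(s^{c+14}(N/B+k)\big)$$
parameters. A path meets at most one copy of $E_h$, whose depth is at most its number of parameters. So the depth and the bit complexity are $\tilde O(s^cm_h)=\tilde O(s^{c+2}B)$.

Finally, $s=\tilde O\big((N+k)^{1/(H-12)}\big)$. Since $c$ does not depend on $H$, we can choose $H$ with $(c+14)/(H-12)\le\epsilon$. This proves Thm. 5.1, and hence Thm. 3.1. ∎

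### A.5 Auxiliary Lemmas

**Lemma A.5.** *ReLU units can perform the following operations.*

1. *Compute the maximum or minimum of two reals, an absolute value, or $\mathrm{clip}$, with $O(1)$ parameters; a median of $t$ reals with $O(t^2)$ parameters; and a Boolean circuit with $t$ gates of fan-in two with $O(t)$ parameters.*
2. *Choose one of $t$ reals according to indicator bits, with $O(t)$ parameters, provided that the chosen value has magnitude at most a fixed $K$. The other values may be arbitrary.*
3. *Compute the bits of $\lfloor z\rfloor$ with $O(t)$ parameters, if $z\in[0,2^t)$ has fractional part at most $1-\theta$ for a fixed $\theta>0$. In particular, $O(\log A)$ parameters suffice to round a number that is within $1/4$ of $\{0,\dots,A\}$.*
4. *Compute the distance from any real to $\{0,\dots,A\}$ with $O(\log A)$ parameters.*
5. *Compute, from $t$ pairs $(\tau_u,x_u)\in[0,1]\times\mathbb R$ and with $O(t)$ parameters,*
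$$\mathrm{sel}\big((\tau_u,x_u)_u\big)=\max\Big\{0,\ \max_u\big(\min\{x_u,K\}-K(1-\tau_u)\big)\Big\}.$$
*If $x^*\in[0,K]$, some $\tau_u$ equals 1, and $|x_u-x^*|\le\xi$ whenever $\tau_u>0$, then the result is within $\xi$ of $x^*$.*

*Proof.* (1) Use $\max\{x,y\}=y+\sigma(x-y)$ and a sorting network. On bits, AND is a minimum and NOT is affine.

(2) The expression $\max\{-K\beta,\min\{x,K\beta\}\}$ equals 0 when $\beta=0$, and equals $x$ when $\beta=1$ and $|x|\le K$. Sum $t$ such terms.

(3) For an integer $j$, the value $\mathrm{clip}\big((z-j)/\theta+1\big)$ is the indicator of $z\ge j$. Use it to find the leading bit, subtract that bit's contribution, and repeat. For rounding, apply this to $z+1/2$ with $\theta=1/4$.

(4) Let $x'=\min\{\sigma(x),A\}$. The required distance is $|x-x'|+\mathrm{dist}(x',\mathbb Z)$. The maps $v\mapsto|v-2^j|$, for $j=\lceil\log A\rceil-1,\dots,0$, preserve the distance to $\mathbb Z$ and bring $x'$ into $[0,1]$. There the distance equals $\min\{v,1-v\}$.

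(5) Terms with $\tau_u=0$ are at most 0, and terms with $\tau_u>0$ are at most $x^*+\xi$. A term with $\tau_u=1$ is at least $x^*-\xi$. ∎

The last lemma is the standard existence statement for averaging samplers.

**Lemma A.6.** *Let $U$ be a finite set and let $V\ge|U|$. There are $V$ multisets of elements of $U$, each of size $2\alpha^{-3}$, with the following property. For every $Y\subseteq U$, in all but $\alpha V$ of the multisets the fraction of elements lying in $Y$ is within $\alpha$ of $|Y|/|U|$.*

*Proof.* Draw all elements independently and uniformly. By Hoeffding's inequality, a given multiset fails for a given $Y$ with probability at most $2e^{-4/\alpha}\le e^{-3/\alpha}$. So more than $\alpha V$ multisets fail with probability at most $2^Ve^{-3V}$. A union bound over the at most $2^V$ sets $Y$ gives a total probability of at most $(4/e^3)^V<1$. ∎
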